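\documentclass{article}

\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[{#1}\ \middle|\ {#2}\right]}
\newcommand{\PPst}[2]{\textnormal{Pr}\!\left\{{#1}\ \middle|\ {#2}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fdp}{\textnormal{FDP}}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\mfdr}{\textnormal{mFDR}}
\newcommand{\fdphat}{\widehat{\fdp}}

\title{SAFFRON by induction: a short proof of online control\\ of the false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

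\begin{abstract}
An online multiple testing algorithm receives $p$-values one at a time, and must decide on each hypothesis before it sees the next. Ramdas, Zrnic, Wainwright and Jordan showed that their SAFFRON framework controls the false discovery rate (FDR) when the null $p$-values are independent and the thresholds are monotone. The existing proofs that we know of single out a null $p$-value and study its effect on all later decisions, through modified runs of the algorithm or through correlation inequalities. We give a proof that looks only at the most recent test. The estimated number of false discoveries exceeds the true number on average, and we show that this remains so under every nonnegative, non-increasing weighting of the history. This statement follows from a short induction on time, and the FDR guarantee is one instance of it. The argument uses no outside result and gives all four parts of the original theorem.
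\end{abstract}

\section{Introduction}

A laboratory that screens compounds, or a company that tries out changes to its product, runs so many tests that some will look significant by accident. The usual measure of the resulting damage is the false discovery rate of \citet{BH95},
\begin{align*}
\fdr = \EE{\fdp} = \EE{\frac{|\nulls\cap\cR|}{|\cR|\vee 1}},
\end{align*}
where $\cR$ is the set of rejected hypotheses, $\nulls$ is the set of true nulls, and FDP stands for false discovery proportion. In the online problem the hypotheses arrive in a stream, and the threshold for each test is computed from earlier outcomes. The denominator is then the hard part of the analysis. One $p$-value can affect the next threshold, hence the next decision, and so on until the end of the stream.

The alpha-investing rule of \citet{foster2008alpha} and its generalization by \citet{aharoni2014generalized} avoid this difficulty by controlling a ratio of expectations, the modified FDR (mFDR). \citet{javanmard2018online} obtained control of the FDR itself for monotone rules such as LORD, using a leave-one-out argument that \citet{RYWJ17} developed into a super-uniformity lemma. Ramdas, Zrnic, Wainwright and Jordan~\cite{saffron} then introduced SAFFRON, which adapts to the share of true nulls in the manner of \citet{Storey02}. Their analysis combines the super-uniformity lemma with a second, reversed one. \citet{fisher} later extended the guarantee to positive dependence, using two correlation inequalities in place of the two lemmas.

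Our contribution is a simpler proof of the main theorem of~\cite{saffron}. Let $M_t$ be the estimated minus the true number of false discoveries among the nulls tested up to time $t$. The mFDR guarantee comes from $\EE{M_t}\ge 0$, and the FDR guarantee from $\EE{M_t/(|\cR(t)|\vee1)}\ge0$. We prove that $M_t$ has nonnegative mean against \emph{every} nonnegative weight that is non-increasing in the history. This stronger claim is easier to prove, because fixing the last $p$-value turns such a weight at time $t$ into such a weight at time $t-1$. The induction hypothesis then handles all the earlier tests together. What remains is the last test, which has no later decisions to influence.

Section~\ref{sec:derivation} states the theorem and explains the idea, and Section~\ref{sec:related} compares it with earlier arguments. Section~\ref{sec:examples} illustrates the role of the assumptions. The complete proof is in Section~\ref{sec:proofs}, which depends only on Section~\ref{sec:derivation}, and Section~\ref{sec:conclusion} concludes.

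\section{Deriving the SAFFRON guarantee}
\label{sec:derivation}

We start with the setting of~\cite{saffron}. The $p$-values $P_1,P_2,\dots$ take values in $[0,1]$, and $\nulls$ is the fixed set of null indices. Test $t$ has a rejection threshold $\alpha_t$ and a candidacy threshold $\lambda_t$. Its outcomes, and the \emph{history} up to time $t$, are
\begin{align*}
R_t := \One{P_t\le\alpha_t},\qquad C_t := \One{P_t\le\lambda_t},\qquad X_t := (R_1,C_1,\dots,R_t,C_t)\in\{0,1\}^{2t},
\end{align*}
with $X_0$ the empty history. The thresholds are given by
\begin{align*}
\alpha_t=f_t(X_{t-1})\in[0,1],\qquad \lambda_t=g_t(X_{t-1})\in[0,1)
\end{align*}
for deterministic functions $f_t,g_t$ on $\{0,1\}^{2(t-1)}$. Vectors are always ordered coordinatewise, and the rule is \emph{monotone} if every $f_t$ and $g_t$ is non-decreasing. We do not need the restriction $\alpha_t\le\lambda_t$ imposed in~\cite{saffron}.

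The nulls are \emph{conditionally super-uniform} if, for every $t\in\nulls$,
\begin{align}
\label{eqn:cs}
\PPst{P_t\le\alpha_t}{X_{t-1}}\le\alpha_t
\qquad\text{and}\qquad
\PPst{P_t\le\lambda_t}{X_{t-1}}\le\lambda_t .
\end{align}
This holds in particular when each null $P_t$ is a valid $p$-value independent of the past.\footnote{In~\cite{saffron} the condition is displayed once, for a threshold that is an arbitrary function of the history, and is then applied at both $\alpha_t$ and $\lambda_t$. We have written out the two instances that are used.}

\subsection{The estimate of the FDP and its guarantees}

Let $\cR(t):=\{j\le t: R_j=1\}$, and write
\begin{align*}
V_t:=|\nulls\cap\cR(t)|,\qquad N_t:=|\cR(t)|\vee1,\qquad S_t:=\sum_{j\le t}\alpha_j\frac{\One{P_j>\lambda_j}}{1-\lambda_j}.
\end{align*}
The two error rates and SAFFRON's estimate of the FDP are
\begin{align*}
\fdr(t):=\EE{\frac{V_t}{N_t}},\qquad \mfdr(t):=\frac{\EE{V_t}}{\EE{N_t}},\qquad \fdphat_\lambda(t):=\frac{S_t}{N_t}.
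\end{align*}
Fix a target level $\alpha\in(0,1)$. The following is Theorem~1 of~\cite{saffron}.

\begin{theorem}
\label{thm:main}
Under conditional super-uniformity~\eqref{eqn:cs}:
\begin{enumerate}
\item[(a)] $\EE{\sum_{j\le t,\,j\in\nulls}\alpha_j\frac{\One{P_j>\lambda_j}}{1-\lambda_j}}\ge\EE{|\nulls\cap\cR(t)|}$ for every $t$;
\item[(b)] a rule that keeps $\fdphat_\lambda(t)\le\alpha$ at all times has $\mfdr(t)\le\alpha$ at all times.
\end{enumerate}
Suppose also that the rule is monotone, and that the null $p$-values are mutually independent and independent of the family of non-null $p$-values. Then:
\begin{enumerate}
\item[(c)] $\EE{\fdphat_\lambda(t)}\ge\fdr(t)$ for every $t$;
\item[(d)] a rule that keeps $\fdphat_\lambda(t)\le\alpha$ at all times has $\fdr(t)\le\alpha$ at all times.
\end{enumerate}
\end{theorem}

The non-nulls may depend on one another arbitrarily, and the nulls may be discrete or conservative. The definitions in~\cite{saffron} are displayed with $|\cR(t)|$ in place of $N_t$, and Section~\ref{sec:proof-thm} covers that reading too.

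\subsection{The surplus of the estimate}

Each null test adds something to the estimate $S_t$ and something to the true count $V_t$. We record the difference, and call its running total the \emph{surplus}:
\begin{align*}
D_j:=\One{j\in\nulls}\left(\alpha_j\frac{\One{P_j>\lambda_j}}{1-\lambda_j}-\One{P_j\le\alpha_j}\right),\qquad M_t:=\sum_{j\le t}D_j .
\end{align*}
Like $V_t$, $N_t$ and $S_t$, the surplus $M_t$ is a function of $X_t$. It therefore takes finitely many values, and integrability is never in question. For a fixed history $X_{j-1}$, the increment $D_j$ is a non-decreasing function of $P_j$. Moreover,
\begin{align}
\label{eqn:drift}
\EEst{D_j}{X_{j-1}}\ge0,
\end{align}
because for a null $j$, condition~\eqref{eqn:cs} gives the first term a conditional mean of at least $\alpha_j$, and the subtracted indicator a conditional mean of at most $\alpha_j$.

Inequality~\eqref{eqn:drift} is enough for parts (a) and (b). For parts (c) and (d) we must weight $M_t$ by $1/N_t$. An induction using this weight alone does not close: with $P_t$ fixed at $p$, it becomes
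\begin{align*}
\frac{1}{\big(|\cR(t-1)|+\One{p\le f_t(X_{t-1})}\big)\vee1},
\end{align*}
which is in general not $1/N_{t-1}$. It is, however, still a non-increasing function of $X_{t-1}$. This suggests running the induction over all such functions, as we do in Lemma~\ref{lem:weights}.

\section{Relationship to other proofs}
\label{sec:related}

The earlier proofs are also elementary. In this section we identify the steps that the induction removes, and the ideas that it borrows.

\subsection{Leave-one-out arguments}

For every null $j\le t$, the proof in~\cite{saffron} establishes the two inequalities
\begin{align}
\label{eqn:chain}
\EE{\frac{\One{P_j\le\alpha_j}}{N_t}}\;\le\;\EE{\frac{\alpha_j}{N_t}}\;\le\;\EE{\frac{\alpha_j\One{P_j>\lambda_j}}{(1-\lambda_j)N_t}} .
\end{align}
The first is taken from~\cite{javanmard2018online,RYWJ17}, where it is proved by running the algorithm again with $P_j$ set to $0$. The second is proved by running it with $P_j$ set to $1$. Each auxiliary run is shown to be independent of $P_j$, to agree with the real run on a suitable event, and to stay on one side of the real run at every later step. The proof below has no auxiliary run, and the middle term of~\eqref{eqn:chain} does not appear in it.

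\subsection{Correlation arguments}

The simplest earlier argument that we know, and the closest to ours, is that of \citet[Section~3.1]{fisher}. It obtains the two halves of~\eqref{eqn:chain} from the signs of two conditional covariances with $1/N_t$. Its hypotheses are that the number of rejections is monotone in the whole vector of $p$-values, and that this vector satisfies a conditional form of positive regression dependence. To reach Theorem~\ref{thm:main} by this route, one derives the first hypothesis from the monotonicity of $f_t$ and $g_t$ by an induction along the run, derives the second from independence, and then derives the two covariance inequalities. The recent analysis of SAFFRON-type rules for $e$-values by \citet{score} has a similar structure. It assumes conditional positive quadrant dependence between each null statistic and the final number of rejections, and separately deduces this from independence and monotonicity.

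In our proof, a single induction delivers the final inequality. No dependence property relating an earlier $P_j$ to $N_t$ has to be stated or checked. We claim a simplification only for Theorem~\ref{thm:main}: Fisher's result also covers positively dependent $p$-values, which we do not treat.

\subsection{Submartingales and the Harris inequality}

The ingredients of our argument are classical. Parts (a) and (b) are proved essentially as in~\cite{saffron}, and the use of a submartingale for mFDR control goes back to \citet{foster2008alpha}. Induction over all monotone functions, one coordinate at a time, is the standard way to prove the association inequality of \citet{harris}; see also \citet{EPW}. Our treatment of the last test is the usual sign-change proof of Chebyshev's inequality for two monotone functions of one variable. Neither inequality is invoked. Indeed, Harris's inequality would not apply to $M_t$, which need not be monotone in the $p$-values. What we have not seen before is the use of this induction to prove online FDR control.

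The same proof covers the FDR guarantees that underlie LORD and monotone alpha-investing. The latter is the case $\lambda_t=\alpha_t$. For the former, take $\lambda_t=0$. Null $p$-values are then almost surely positive by~\eqref{eqn:cs}, so Lemma~\ref{lem:weights} with the weight $1/N_t$ gives the oracle bound $\fdr(t)\le\mathbb{E}\big[\sum_{j\le t,\,j\in\nulls}\alpha_j/N_t\big]$ of~\cite{RYWJ17,saffron}.

\section{Numerical examples}
\label{sec:examples}

Three exact calculations show where the assumptions of part (c) matter. In each, $t=3$, only the first hypothesis is null, $P_1$ is uniform, and $\alpha_1=\lambda_1=\lambda_2=\lambda_3=1/2$. In the table, a pair lists the values taken when $R_1=0$ and when $R_1=1$, in that order.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|c|cc}
 & $\alpha_2=\alpha_3$ & $P_2=P_3$ & $N_3$ & $\mathbb{E}[\fdphat_\lambda(3)]$ & $\fdr(3)$\\
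\hline
monotone, independent & $(1/8,\,1/2)$ & $1/4$ & $(1,3)$ & $1/2$ & $1/6$\\
not monotone & $(1/2,\,1/8)$ & $1/4$ & $(2,1)$ & $1/4$ & $1/2$\\
not independent & $1/4$ & $(1/4,\,1/2)$ & $(2,1)$ & $1/4$ & $1/2$
\end{tabular}
\end{center}

In all three cases $S_3=1-R_1$ and $V_3=R_1$, so the surplus is $\pm1$ with equal probability and part (a) holds with equality. In the last two cases the later tests put more weight on the negative surplus than on the positive one, and part (c) fails. Thus neither assumption can simply be dropped. Both are used in the first half of the induction step below.

\section{Proofs}
\label{sec:proofs}

We prove one lemma and then read off the theorem.

\subsection{A monotone weighting lemma}

\begin{lemma}
\label{lem:weights}
Under the assumptions of Theorem~\ref{thm:main}(c), for every $t\ge0$ and every non-increasing function $w:\{0,1\}^{2t}\to[0,\infty)$,
\begin{align*}
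\EE{M_t\,w(X_t)}\ge0 .
\end{align*}
\end{lemma}

\begin{proof}
Condition on the non-null $p$-values, so that they become constants and all the $p$-values are independent. This preserves~\eqref{eqn:drift}, since a null $P_j$ is independent of $X_{j-1}$ and the non-nulls jointly.

We use induction on $t$, starting from $M_0=0$. For $t\ge1$ we have $M_t=M_{t-1}+D_t$ and $w(X_t)=v(X_{t-1},P_t)$, where
\begin{align*}
v(x,p):=w\big(x,\ \One{p\le f_t(x)},\ \One{p\le g_t(x)}\big).
\end{align*}

\emph{Fix the last $p$-value.} Since $f_t$ and $g_t$ are non-decreasing, $v(\cdot,p)$ is non-increasing for every $p$. By independence and the induction hypothesis,
\begin{align}
\label{eqn:old}
\EEst{M_{t-1}\,w(X_t)}{P_t=p}=\EE{M_{t-1}\,v(X_{t-1},p)}\ge0 .
\end{align}

\emph{Fix the history.} Given $X_{t-1}=x$, both $D_t$ and $w(X_t)$ are non-decreasing step functions of $P_t$. Let $c\ge0$ be the largest value that $w(X_t)$ takes where $D_t<0$, or $c=0$ if $D_t$ is never negative. Then $w(X_t)\le c$ where $D_t<0$, and $w(X_t)\ge c$ elsewhere. Hence $D_t\,w(X_t)\ge c\,D_t$, and by~\eqref{eqn:drift},
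\begin{align}
\label{eqn:new}
\EEst{D_t\,w(X_t)}{X_{t-1}=x}\ge c\,\EEst{D_t}{X_{t-1}=x}\ge0 .
\end{align}

Average~\eqref{eqn:old} over $p$ and~\eqref{eqn:new} over $x$, and add.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-thm}

Taking expectations in~\eqref{eqn:drift} and summing gives $\EE{M_t}\ge0$, which is part (a). The non-null terms of $S_t$ are nonnegative, so $S_t-V_t\ge M_t$. If $\fdphat_\lambda(t)\le\alpha$, it follows that $\EE{V_t}\le\EE{S_t}\le\alpha\,\EE{N_t}$, which is part (b). Finally, $1/N_t$ is a nonnegative, non-increasing function of $X_t$, so Lemma~\ref{lem:weights} gives
\begin{align*}
\EE{\fdphat_\lambda(t)}-\fdr(t)=\EE{\frac{S_t-V_t}{N_t}}\ge\EE{\frac{M_t}{N_t}}\ge0 .
\end{align*}
This is part (c), and part (d) follows at once. \qed

\medskip
Suppose instead that the denominators are taken to be $|\cR(t)|$, with $0/0=0$ and $a/0=\infty$ for $a>0$. The FDR is unchanged and the estimate can only grow, so (c) and (d) still hold. The hypothesis of (b) becomes $S_t\le\alpha|\cR(t)|$, and the same line gives $\EE{V_t}\le\alpha\,\EE{|\cR(t)|}$, as required.

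\section{Conclusion}
\label{sec:conclusion}

SAFFRON's guarantees say that its surplus has nonnegative mean under two weights: a constant weight for the mFDR, and the reciprocal of the number of rejections for the FDR. For monotone rules and independent nulls, the same is true under every nonnegative, non-increasing weight. This class of weights is preserved when the last $p$-value is fixed, so the whole analysis reduces to a single test. The resulting proof needs neither of the super-uniformity lemmas, and no ordering between the rejection and candidacy thresholds.

\end{document}
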